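# Short Proofs of Identifiability for Cause-Effect Matching in Event Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Cüppers, Xu, Musa, and Vreeken model event sequences by letting each event of a cause trigger at most one event of an effect. Their main result is that a Minimum Description Length score identifies the causal direction, for instant as well as for delayed effects. From it they derive that their CASCADE algorithm recovers the causal graph.

We give short proofs of both statements. Instant effects reduce to one exact identity. For delayed effects, we run the causal and anti-causal mechanisms together as one feedback process, which bounds all anti-causal matchings at once. Graph recovery takes one induction and needs no identifiability along paths. Two counterexamples show where the original hypotheses must be read with care.

## 1 Introduction

Imagine a log in which two kinds of alarm keep appearing close together. Which one sets off the other? Can we tell by compressing the log? Cüppers et al. [1] match individual causes to individual effects and score the matching by Minimum Description Length (MDL). Their main result, Theorems 1 and 2 of [1], says that the causal direction gives the shorter description. They extend this to paths, and conclude in their Theorem 4 that the CASCADE algorithm recovers the whole graph.

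In this paper, we prove these three theorems by a shorter route. For instant effects, the two scores differ by exactly $m\log(n_i/n_j)$, where $n_i,n_j$ count events and $m$ counts matched pairs. For delayed effects, we never determine the distribution of the anti-causal delays, and use only that a probability density integrates to one. This also covers matchings fitted to the data, which the original argument does not. For graph recovery, we need neither the bivariate theorems, nor the path theorem, nor the claim that a node with known parents behaves like a source.

Where the statements in [1] are informal, we take their meaning from the proofs given there. This matters most for the score and for the Algorithmic Markov Condition (AMC). With the plain Poisson likelihood as the score, the theorem on instant effects is false (Sec. 3.3). If the AMC says only that the true graph minimizes the score, the theorem on graph recovery is false (Sec. 6).

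## 2 Preliminaries

The true graph $G^*$ is a finite directed acyclic graph with parent sets $pa(j)$. We observe the event sequences $S_j$ on $[0,T]$ and write $n_j=|S_j|$. Limits are almost sure, with $T\to\infty$ through the integers, so that $n_j\to\infty$. Logarithms are natural, $0\log 0=0$, and $h$ is the binary entropy function.

**Poisson Processes and Codes** With respect to Lebesgue measure on its ordered event times, a Poisson process of rate $\nu$ has density
$$\pi_\nu(r)=\nu^r e^{-\nu T}$$
at every configuration of $r$ events [2]. This is largest at $\nu=r/T$, where its negative logarithm is
$$\ell(r)=r\,\bigl(1-\log(r/T)\bigr).$$
The lengths $L(x)$ of a prefix code, measured in nats, satisfy Kraft's inequality $\sum_x e^{-L(x)}\le1$ [3].

## 3 Theory

We first recall the model of [1]. Node $j$ receives Poisson noise of rate $\lambda_j\geq 0$, with $\lambda_j>0$ if $j$ is a source. Along an edge $i\to j$, each event of $S_i$ triggers one event of $S_j$ with probability $\alpha_{ij}\in(0,1]$. The delay is either zero (an *instant* effect) or has a density $p_{ij}$ on $(0,\infty)$ (a *delayed* effect). A failed trigger has delay $\infty$, so the delay law is
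$$\phi_{ij}(\infty)=1-\alpha_{ij},\qquad \phi_{ij}(d)=\alpha_{ij}\,p_{ij}(d).$$
All these random choices are independent.

A *matching* $\Delta_{i\to j}$ links some events of $S_i$ to distinct events of $S_j$ that occur no earlier. We record it as $n_i$ delays, with $\infty$ for an unlinked event. The *true* matching links each event to the event it triggered, provided the latter falls in $[0,T]$.

For the true matching, a measurable $F\ge0$, and the delay $D$ of a successful trigger,
$$\frac{n_j}{T}\to\mu_j:=\lambda_j+\sum_{i\in pa(j)}\alpha_{ij}\mu_i,\qquad \frac1T\sum_{d\in\Delta_{i\to j},\ d<\infty}F(d)\to\alpha_{ij}\mu_i\,\mathbb E F(D).\tag{1}$$
To see this, induct along a topological order. The sum on the right is at most the sum over all successful triggers up to time $T$. It is at least the sum over those up to time $T-K$ with delay at most $K$. Apply the strong law to both bounds and let $K\to\infty$. The case $F=1$ gives the limit of $n_j/T$.

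### 3.1 The Minimum Description Length Score

**Data Cost** Under a delay law $\phi$, a matching costs $L(\Delta)=-\sum_{d\in\Delta}\log\phi(d)$. For instant effects only the trigger decisions are charged. Suppose the parents in $P$ together explain $m$ events of $S_j$. The score evaluated in [1, Appx. A.2] is
$$L(S_j\mid S_P)=\sum_{i\in P}L(\Delta_{i\to j})+n_j\,h(m/n_j)+(n_j-m)H_j,\qquad H_j=1-\log(n_j/T).\tag{2}$$
The middle term marks which events are explained. The last term charges each remaining event the entropy $H_j$ of an exponential gap at the observed rate of $S_j$. Without parents, $L(S_j)=n_jH_j=\ell(n_j)$. Expanding $h$ gives
$$n_j\,h(m/n_j)+(n_j-m)H_j=\ell(n_j-m)+m\log(n_j/m).\tag{3}$$

**Parameter Cost** An edge also costs $L(i\to j)=L(\phi)$, the length of a prefix code for its delay law. These costs are treated as constants in [1], and we need only that they are $o(T)$. As in the original proofs, we disregard rounding on a true edge, which we evaluate at the trigger frequency $m/n_i$ and the true density. Any fit that loses only $o(T)$ would do as well.

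### 3.2 Identifiability

Let $i$ be a source and the only parent of $j$, and let $\Delta_{i\to j}$ be the true matching. The claim to be proved is
$$L(S_i)+L(S_j\mid S_i)<L(S_j)+L(S_i\mid S_j).\tag{4}$$
In terms of the *saving* $s(i\to j)=L(S_j)-L(S_j\mid S_i)$, it reads $s(i\to j)>s(j\to i)$. For a matching with $m$ links, Eq. (2) gives
$$s(i\to j)=mH_j-n_i\,h(m/n_i)-n_j\,h(m/n_j)+\sum_{d\in\Delta_{i\to j},\ d<\infty}\log p_{ij}(d),\tag{5}$$
where the sum is absent for instant effects. Both theorems below give a margin of order $T$, so they hold with or without model costs.

**Instant Effects** Here the anti-causal matching consists, as in [1], of the simultaneous pairs read backwards.

**Theorem 1** ([1, Thm. 1]). *Let the effect be instant, with $\alpha_{ij}<1$ and $\lambda_j<(1-\alpha_{ij})\lambda_i$. Then there is an $\varepsilon>0$ such that, almost surely, Eq. (4) holds with margin $\varepsilon T$ for all large $T$.*

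The proof is in Appx. A.1. The two $h$-terms of Eq. (5) are the same in both directions, so they cancel.

**Delayed Effects** Let $\beta_{ij}=\alpha_{ij}\mu_i/\mu_j$ be the fraction of $S_j$ that is caused by $S_i$. With $H(p)$ the differential entropy, put
$$\gamma_{ij}=(1-\log\mu_j)-H(p_{ij})-\frac{h(\alpha_{ij})}{\alpha_{ij}}-\frac{h(\beta_{ij})}{\beta_{ij}}.$$
In [1], $1-\log\mu_j$ is written $H(\phi_{j,j})$ and $\beta_{ij}$ is written $\alpha_{j,j}$. The entropy condition assumed there is thus exactly $\gamma_{ij}>0$.

**Theorem 2** ([1, Thm. 2]). *Let the effect be delayed, with $\gamma_{ij}>0$. Then there is an $\varepsilon>0$ such that, almost surely, Eq. (4) holds with margin $\varepsilon T$ for all large $T$. The anti-causal matching and its delay law may be chosen after seeing the data.*

The proof is in Appx. A.2. By Eqs. (1) and (5), the causal direction saves $\gamma_{ij}$ per link. The anti-causal direction saves almost nothing.

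**Lemma 1.** *Let the effect be delayed and let $\delta>0$. With probability at least $1-\delta$, every matching $\Delta_{j\to i}$ and every encodable delayed law $\psi$ satisfy*
$$s(j\to i)\le L(\psi)+2\log(n_i+2)+\log(1/\delta).$$

The idea is that both matchings point forward in time. We can therefore let $i$ trigger $j$ and $j$ trigger $i$ in one process, whose total probability is one.

### 3.3 Connection to the Poisson Likelihood

The prose of [1, Sec. 3.1] can also be read as coding the unexplained events by their own Poisson likelihood, $\ell(n_j-m)$. By Eq. (3), this removes the nonnegative term $m\log(n_j/m)$ from the score. Theorem 2 still holds, because the causal saving only grows and the proof of Lemma 1 discards this term anyway.

Theorem 1, however, becomes an exact tie, since the two removed terms differ by precisely its margin $m\log(n_i/n_j)$. The tie reflects a symmetry of the model. With instant effects, the data consist of three independent Poisson streams: joint events, events of $i$ alone, and events of $j$ alone. The reversed model with source rate $\mu_j$, trigger probability $\beta_{ij}$, and noise rate $(1-\alpha_{ij})\lambda_i$ generates the same streams. The low-noise hypothesis selects one of these two models.

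## 4 Algorithm

We now turn to graphs. Let $\mathcal L_j(P)=L(S_j\mid S_P)+\sum_{i\in P}L(i\to j)$. If $P$ is the current parent set of $j$, the *gain* of an edge is
$$g(i\to j)=\mathcal L_j(P)-\mathcal L_j(P\cup\{i\}).$$
An edge with an empty matching explains nothing. Its gain is $-c$, where $c>0$ is its parameter cost.

### 4.1 Overview and Consistency

CASCADE starts with the empty graph $G$ and the set $C$ of all nodes. While $C$ is nonempty, it performs the following round.

1. **Selection.** Choose $i\in C$ minimizing $b(i)=\max_{j\in C\setminus\{i\}}\,[\,g(j\to i)-g(i\to j)\,]$, where $\max\emptyset=0$.
2. **Addition.** Add each edge $i\to j$ with $j\in C\setminus\{i\}$ and positive gain.
3. **Pruning.** Keep the subset of the parents of $i$ with the least score, as in [1, Appx. A.7].
4. **Update.** Delete $i$ from $C$.

The consistency theorem of [1] has two hypotheses.

**True Matchings** All matchings are the true causal ones. If $i$ is not an ancestor of $j$, no event of $i$ causes an event of $j$, so $\Delta_{i\to j}$ is empty. If $i$ is an ancestor but not a parent, we call $i\to j$ a *shortcut*. Its matching may be left empty or composed along a path. We allow any choice, and any rule for resolving conflicts, provided the empty matching is used when it is cheaper. Hence
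$$g(i\to j)\ge-c\ \text{ for } i\notin pa(j),\quad\text{with equality unless $i$ is an ancestor of $j$.}\tag{M}$$
For shortcuts, we use this inequality only when $i$ is a source of the remaining graph. There it is weaker than the requirement in [1, Sec. 4.1] that gains orient paths.

**Algorithmic Markov Condition** The AMC [4] is a postulate about Kolmogorov complexity. In [1, Sec. 4.1 and Appx. A.7] it is invoked for two properties of the score, on the parent sets $P$ that the search examines:

- **(A1)** $\mathcal L_j(pa(j))<\mathcal L_j(P)$ whenever $P\ne pa(j)$.
- **(A2)** $\mathcal L_j(P\cup\{i\})<\mathcal L_j(P)$ whenever $i\in pa(j)\setminus P$.

We take the hypothesis to mean that these hold for all large $T$.

**Theorem 3** ([1, Thm. 4]). *With true matchings and under the AMC, in the sense of (M), (A1), and (A2), CASCADE returns $G^*$ for all large $T$.*

The proof is in Appx. A.3. The original compares a node with a source among its ancestors, which requires a theorem about paths. We compare it with one of its own parents.

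For delayed effects, we can also replace the AMC by a condition on the parameters.

**Corollary 1.** *Let every true edge be delayed, with $\gamma_{ij}>0$. Give true edges their true matchings and all other pairs the empty matching. Then, almost surely, CASCADE returns $G^*$ for all large $T$.*

This follows from convexity, as we show in Appx. A.4.

## 5 Related Work

The model, the score, the algorithm, and the three theorems are due to Cüppers et al. [1], whose proofs are the only earlier ones we know. Our computation of the causal saving is theirs in condensed form, and we keep their induction along a topological order. For the anti-causal direction, they note that the wait from an effect event to the next cause event is exponential, an instance of local independence in the sense of Didelez [5]. That step is briefer than our Lemma 1, but it does not bound a fitted matching, which may keep only the short waits. Later work carries the search to other kinds of data [6] and studies events with duration [7].

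Lemma 1 combines two known ideas. The first is that the product of two causally conditioned laws is again a probability law, which underlies directed information [8]. Permuter, Kim, and Weissman [9, proof of Thm. 1] use this in discrete time to bound the value of causal side information. The second is Barron's no-hypercompression argument [3, 10], which turns such a normalization into a bound on code lengths through Markov's inequality. We apply the two to matchings in continuous time.

Conditions (A1) and (A2) resemble Chickering's consistency and local consistency of a score [11]. The symmetry in Sec. 3.3 has a known counterpart for counts, where binomial thinning with Poisson noise is not fully identifiable [12, 13].

## 6 Counterexamples

Two examples show that the provisos of Sec. 4.1 cannot be dropped. In both, every trigger succeeds, only sources have noise, and delays are exponential with rate $5/4$, so that $H(p)=1-\log\frac54$. The limits follow from Eqs. (1) and (2). The comparisons are strict, so they persist under small noise and small failure probabilities.

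**Colliders** Take $1\to3\leftarrow2$ with $\lambda_1=\lambda_2=\frac12$. Per unit of time, the two edges together save $\log\frac54>0$, while either edge alone saves $\frac12\log\frac54-\log2<0$. All other true matchings are empty.

For large $T$, (A1) therefore holds and $G^*$ is the unique minimizer of $\sum_j\mathcal L_j$. Yet no first edge has positive gain, and CASCADE returns the empty graph. Thus (A2), which [1] infers from the minimality of $G^*$, has to be assumed.

**Chains** Take $1\to2\to3$ with $\lambda_1=1$, and force the shortcut $1\to3$ to use the composed matching. Each true edge saves $\log\frac54\approx0.223$ per unit of time. The composed delay has a Gamma law of shape 2, whose entropy exceeds $H(p)$ by Euler's constant $0.577\ldots$. The shortcut thus saves about $-0.354$.

Consequently $b(1)/T$ tends to about $0.354$, whereas $b(2)/T$ and $b(3)/T$ tend to about $0.223$. CASCADE selects a non-source first, and that node never receives its parent. So a shortcut must be allowed to stay empty. The example also shows that paths do not inherit the entropy condition from their edges, which the proof of [1, Thm. 3] takes for granted.

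## 7 Conclusion

We gave short proofs of the identifiability and consistency theorems for cause-effect matching. Instant effects follow from a cancellation, delayed effects from the normalization of a feedback process, and graph recovery from comparing a node with its parent.

**Limitations** Theorem 1 depends on the particular score in Eq. (2). Theorem 3, like the original, assumes true matchings, and these already carry much of the causal order. It uses the AMC in the form (A1)–(A2), and is false under (A1) alone. We neither use nor prove the path theorem of [1].

**Future Work** Lemma 1 handles estimated anti-causal matchings for a pair of sequences. We leave open under which conditions CASCADE is consistent on general graphs when all matchings are estimated.

# A Theory

## A.1 Proof - Instant Effects

*Proof of Theorem 1.* Both directions link the same $m$ pairs. By Eq. (5),
$$s(i\to j)-s(j\to i)=m(H_j-H_i)=m\log\frac{n_i}{n_j}.$$
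By Eq. (1), this divided by $T$ tends to $\alpha_{ij}\lambda_i\log\frac{\lambda_i}{\alpha_{ij}\lambda_i+\lambda_j}$. The limit is positive exactly when $\lambda_j<(1-\alpha_{ij})\lambda_i$. $\square$

## A.2 Proof - Delayed Effects

*Proof of Lemma 1.* We take densities with respect to Lebesgue measure on ordered event times and counting measure on matchings. Almost surely all event times are distinct. The sample $z=(S_i,S_j,\Delta_{i\to j})$, including its true matching, has density $\pi_{\lambda_i}(n_i)f(z)$. Here $f(z)$ is the Poisson density of the noise events of $S_j$, times one factor for each $t\in S_i$. This factor is $\phi_{ij}(d)$ if $t$ is linked with delay $d$. Otherwise it is the probability of a delay in $(T-t,\infty]$.

Fix a law $\psi$ and an integer $r\ge0$, and put $\nu=r/T$. Let $\Delta$ be a matching from $S_j$ to $S_i$ that leaves $r$ events of $S_i$ unexplained, and let $s_\Delta$ be its saving under $\psi$. Eqs. (2) and (3) give $s_\Delta\le\ell(n_i)-\ell(r)-L(\Delta)$. Since $e^{-\ell(n_i)}\ge\pi_{\lambda_i}(n_i)$ and $e^{-\ell(r)}=\pi_\nu(r)$,
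$$e^{s_\Delta}\,\pi_{\lambda_i}(n_i)f(z)\ \le\ f(z)\,\pi_\nu(r)\prod_{d\in\Delta}\psi(d).\tag{6}$$

Now consider a feedback process. Noise events of types $i$ and $j$ arrive at rates $\nu$ and $\lambda_j$. Independently, every $i$-event triggers a $j$-event according to $\phi_{ij}$, and every $j$-event triggers an $i$-event according to $\psi$.

In $(z,\Delta)$, each event has at most one incoming and one outgoing link, and all links point strictly forward in time. The events therefore split into chains that start at the unexplained events, and $(z,\Delta)$ describes an outcome of the feedback process on $[0,T]$. Its density there is the product of the two noise densities and one factor per event. The $j$-noise and the events of $S_i$ contribute $f(z)$, and the $i$-noise contributes $\pi_\nu(r)$. An event of $S_j$ contributes $\psi(d)$ if $\Delta$ links it with delay $d$, and at least $\psi(\infty)$ otherwise.

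The right side of Eq. (6) is thus at most a probability density in $(z,\Delta)$. Summing over $\Delta$ and integrating over $z$ yields
$$\mathbb E\sum_\Delta e^{s_\Delta}\le1.$$

Let $w=e^{-L(\psi)}/((r+1)(r+2))$. By Markov's inequality, the probability that some $\Delta$ has $s_\Delta>\log\frac1{\delta w}$ is at most $\delta w$. By Kraft's inequality, the weights $w$ sum to at most one over all $(\psi,r)$. A union bound and $r\le n_i$ finish the proof. $\square$

*Proof of Theorem 2.* Apply Eq. (1) to $F=1$ and to the positive and negative parts of $\log p_{ij}$. Then Eq. (5) gives
$$s(i\to j)/T\to\alpha_{ij}\,\mu_i\,\gamma_{ij}>0.\tag{7}$$
By Lemma 1 with $\delta=T^{-2}$ and the Borel–Cantelli lemma, almost surely $s(j\to i)\le L(j\to i)+O(\log T)=o(T)$, whichever anti-causal matching is chosen. $\square$

## A.3 Proof - Consistency of the Algorithm

*Proof of Theorem 3.* We show that every round preserves the following invariant.

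> For each node outside $C$, its true parents lie outside $C$, they are exactly its parents in $G$, and all its true outgoing edges are in $G$.

The invariant holds initially. Once $C$ is empty, it gives $G=G^*$.

If $i\in C$ has no true parent in $C$, then by the invariant it has no ancestor in $C$. By (M) and (A2), $g(j\to i)=-c\le g(i\to j)$ for all other $j\in C$, so $b(i)\le0$. If instead $i$ has a true parent $u\in C$, then $g(u\to i)>0>-c=g(i\to u)$, so $b(i)>0$. Since $G^*$ is acyclic, a node of the first kind exists, and so the selected node $i$ is of that kind.

By the invariant, the true children of $i$ are still in $C$. By (A2), Step 2 adds the edges to all of them. Also by the invariant, the current parents of $i$ include $pa(i)$. By (A1), Step 3 keeps exactly $pa(i)$. The round deletes no true edge and changes no edge into a previously removed node, so the invariant is preserved. $\square$

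## A.4 Proof - Consistency from the Entropy Condition

*Proof of Corollary 1.* The function $B(x)=xH_j-n_jh(x/n_j)$ is convex with $B(0)=0$, so $B(m_0+m)-B(m_0)\ge B(m)$. Suppose the current parents of $j$ explain $m_0$ events and a missing true parent $i$ explains $m$ others. By Eq. (2),
$$g(i\to j)=B(m_0+m)-B(m_0)-L(\Delta_{i\to j})-L(i\to j)\ \ge\ s(i\to j)-L(i\to j).$$
Eq. (7) uses only Eqs. (1) and (5), so it holds for every true edge. The gain is hence positive for large $T$, which is (A2). Adding a missing true parent lowers the score, and deleting a false parent lowers it by $c$, which gives (A1). Condition (M) holds with equality, and Theorem 3 applies. $\square$
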